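# The Effect of Rounding on the Max-Gap for Identical and Uniform Processors

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximation schemes for $Q||C_{\max}$ round the job sizes with relative precision $\delta$ and describe the rounded instance by a configuration ILP. The *max-gap* is the largest possible $\ell_\infty$-distance from a solution of the LP-relaxation to the nearest ILP solution. For geometric rounding, Jansen and Robenek bounded it by $2^{O(\delta^{-1}\log^2\delta^{-1})}$ and conjectured that it is polynomial in $1/\delta$.

We ask whether the max-gap depends on how the sizes are rounded, and show that it does. Every rounding of precision $\delta$ has max-gap $2^{\Omega(\delta^{-1}\log\delta^{-1})}$, even on identical processors. This refutes the conjecture. Now let $1/\delta$ be an integer, and let the bound $g$ on the speed ratio be polynomial in $1/\delta$. Then rounding to binary floating-point numbers matches this lower bound. In contrast, if $g\ge\delta^{-8}$, geometric rounding on uniform processors has max-gap $2^{\Theta(\delta^{-1}\log^2\delta^{-1})}$.

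## 1 Introduction

In the problem $Q||C_{\max}$, jobs are assigned to processors of different speeds so that the last job finishes as early as possible. Once a makespan is guessed, the processors become bins. After removing small jobs and rounding, there is a finite set $G$ of job sizes and a finite set $K$ of bin capacities.

A *configuration* $C$ consists of a capacity $c(C)\in K$ and a multiset of sizes from $G$ with total at most $c(C)$. Let $a(p,C)$ be the multiplicity of $p$ in $C$. An instance with $m_c$ bins of capacity $c$ and $n_p$ jobs of size $p$ gives the ILP

$$
\sum_{C:\,c(C)=c}x_C\le m_c\quad(c\in K),\qquad
\sum_C a(p,C)\,x_C\ge n_p\quad(p\in G),\qquad x_C\in\mathbb Z_{\ge0}.
$$

Following Jansen and Robenek [8], we define

$$
\text{max-gap}(G,K)=\sup\ \min\{\|x-y\|_\infty : y\text{ solves the ILP}\}.
$$

The supremum ranges over all instances with a feasible ILP and all solutions $x$ of the LP-relaxation.

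We call $(G,K)$ a *$\delta$-rounding* if $\min G\ge\delta$, the set $G$ meets $[p,(1+\delta)p]$ for every $p\in[\delta,1]$, and $1+\delta\in K$. Two examples are in common use.

- **Geometric rounding** uses the sizes $\delta(1+\delta)^j$ in $[\delta,g]$ and the capacities $(1+\delta)^\ell$ in $[1,g]$.
- **Floating-point rounding**, for an integer $N=1/\delta$, uses the numbers $k2^e/N$ with $k,e\in\mathbb Z$ and $N\le k<2N$. Those in $[\delta,g]$ are the sizes and those in $[1,g]$ are the capacities.

Throughout, $1+\delta\le g\le\mathrm{poly}(1/\delta)$, so both ILPs have $O(\delta^{-1}\log\delta^{-1})$ rows. For identical processors, $K=\{1+\delta\}$. Geometric rounding gives the matrices called $A_\delta$ (identical processors) and $\tilde A_\delta$ (uniform processors) in [8].

**Known Results.** Jansen and Robenek [8] gave an approximation scheme with running time $2^{O(\varepsilon^{-1}\log\varepsilon^{-1}\log M)}$ plus a polynomial, where $M$ bounds the max-gap for $\delta=\Theta(\varepsilon)$. From the proximity theorem of Cook et al. [3] they obtained $M=2^{O(\delta^{-1}\log^2\delta^{-1})}$. They knew of no instance attaining this bound and conjectured a polynomial one. The later proximity theorem of Eisenbrand and Weismantel [5] gives the same order in the exponent.

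Berndt, Jansen and Lassota [2] proved exponential proximity lower bounds for configuration ILPs. They choose the sizes freely and use an objective function that suppresses unwanted configurations, so their result does not bound the max-gap. Deppert, Fischer, Mathwieser and Verschae [4] constructed instances with integral sizes $O(k)$ in which one new job changes the optimal schedule on all $2^k-1$ processors. This gives a lower bound of $2^{\Omega(1/\varepsilon)}$ on the migration factor in online scheduling.

Berndt, Deppert, Jansen and Rohwedder [1] used floating-point rounding to obtain a faster scheme, based on the fact that jobs can be merged exactly. Jansen [7] extended this to an ILP with columns of $\ell_1$-norm at most 3, at the price of enlarging the bins by a factor $1+O(\delta)$.

**Our Results.** The two roundings have the same precision and, up to a constant factor, the same number of sizes. We ask whether they have the same max-gap, and which rounding is best. For sufficiently small $\delta$ we prove the following.

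| Rounding | Processors | Assumptions | $\log(\text{max-gap})$ | Theorem |
|---|---|---|---|---|
| any $\delta$-rounding | identical or uniform | none | $\Omega(\delta^{-1}\log\delta^{-1})$ | 2.3 |
| floating-point | identical or uniform | $1/\delta\in\mathbb N$ | $\Theta(\delta^{-1}\log\delta^{-1})$ | 3.3 |
| geometric | uniform | $1/\delta\in\mathbb N$, $g\ge\delta^{-8}$ | $\Theta(\delta^{-1}\log^2\delta^{-1})$ | 3.8 |

Thus the conjecture of [8] is false, and no other $\delta$-rounding repairs it. Floating-point rounding is optimal up to the constant in the exponent. Under the assumptions of the last row, geometric rounding is strictly worse and the upper bound of [8] is tight. The results are asymptotic, and our constants are very large.

**Methods.** In the lower bounds we can neither choose the grid nor forbid configurations. For the first one we build a cycle of small exchanges whose multiplicities repeatedly double. As in [4], large jobs prescribe the free space in each bin. One scale of sizes supports $\Theta(1/\delta)$ doublings, and we connect $\Theta(\log\delta^{-1})$ scales. A dual solution excludes all other configurations.

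The upper bound builds on the merge operations of [1, 7]. We show that they can be performed without enlarging the bins, and then transfer proximity back to the configuration variables.

For geometric rounding we use that sums of powers of $1+\delta$ can fill a gap to within $2^{-\Omega(\delta^{-1}\log^2\delta^{-1})}$. Two volume constraints then confine a pair of integer variables to a strip of such a width. The part of the strip allowed by the instance is exponentially long but contains only one lattice point.

For geometric rounding outside the assumptions of the last row, in particular for $A_\delta$, a factor $\log\delta^{-1}$ in the exponent remains open.

**Organization of the paper.** Section 2 proves the lower bound for all roundings, using only identical processors. Section 3 treats uniform processors, first with floating-point rounding and then with geometric rounding.

## 2 The Max-Gap on Identical Processors

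Fix a $\delta$-rounding with $\delta$ sufficiently small. All bins in this section have capacity $1+\delta$. For $p\in[\delta,1]$ let $\langle p\rangle$ be the smallest size in $G$ that is at least $p$. We call $p$ its *nominal size*.

**Stages.** Let $L=\lfloor10^{-14}/\delta\rfloor$, and let $S$ be the largest integer with $100^{-2S-4}\ge\sqrt\delta$. Then $LS=\Theta(\delta^{-1}\log\delta^{-1})$. For each *stage* $r=1,\dots,2S+1$ put

$$
z_r=\langle1+\delta-30\cdot100^{-r-3}\rangle,\qquad
w_r=\frac{1+\delta-z_r}{30},\qquad h_r=10^6\delta w_r .
$$

Thus $w_r=(1-O(\sqrt\delta))\,100^{-r-3}$. The sizes $z_1,\dots,z_{2S}$ are called *blockers*. We also use the following classes of sizes:

$$
\begin{aligned}
\mathcal A_r:\quad&a_{r,t}=\langle5w_r+2th_r\rangle&&(r\le2S,\ 0\le t\le L),\\
\mathcal B_r:\quad&b_{r,t}=\langle3w_r+3th_r\rangle&&(r\le2S,\ 0\le t\le L+1),\\
\mathcal E_r:\quad&e_{r,t}=\langle w_r+th_r\rangle&&(2\le r\le2S+1,\ t\in\{0,1\}).
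\end{aligned}
$$

**Gates.** Every stage $r\le2S$ has the *gates* listed below. Each gate $\Gamma$ has a room $\rho_\Gamma$ and two fillings. We omit the index $r$ from $a$ and $b$.

| Gate | Room | Fillings |
|---|---|---|
| $P_t$, $0\le t<L$ | $13w_r+(7t+4.5)h_r$ | $\{a_{t+1},a_{t+1},b_t\}$ and $\{a_t,a_t,b_{t+1}\}$ |
| $Q_t$, $0\le t<L$ | $13w_r+(7t+8.5)h_r$ | $\{a_t,a_{t+1},b_{t+2}\}$ and $\{a_{t+1},a_{t+1},b_{t+1}\}$ |
| link $(t,r')$ | $3w_r+3(t+1)h_r+w_{r'}+h_{r'}/2$ | $\{b_{t+1},e_{r',0}\}$ and $\{b_t,e_{r',1}\}$ |

There are two links, $(t,r')=(0,\max(r,2))$ and $(t,r')=(L,\min(r+2,2S+1))$.

The *filler* of $\Gamma$ is $f_\Gamma=\langle30w_r-\rho_\Gamma\rangle\in(16w_r,28w_r)$. The fillers of stage $r$ form the class $\mathcal F_r$. The sizes decrease along the list of classes

$$
\mathcal F_1,\mathcal A_1,\mathcal B_1,\mathcal E_1,\mathcal F_2,\dots,\mathcal E_{2S+1},\tag{1}
$$

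in which undefined classes are empty. All the sizes are distinct, since nominal sizes within a class differ by at least $h_r$ and rounding adds less than $30\delta w_r$.

A multiset $Y$ *fits* into $\Gamma$ if $\{z_r,f_\Gamma\}\cup Y$ is a configuration. This fails if the nominal size of $Y$ exceeds $\rho_\Gamma$, and it holds if the nominal size is at most $\rho_\Gamma-30\delta w_r$. Since $h_{r'}/2>30\delta w_r$ for $r'\le r+2$, both fillings fit. They give two *gate configurations*, each with free space at most $3h_r<\delta$.

**Costs.** Let $\omega_r=2^{-L(\lceil r/2\rceil-1)}$. For both links of stage $r$ we have $\omega_{r'}=2^{-t}\omega_r$. Define

$$
\operatorname{cost}(a_{r,t})=2^{-t}\omega_r,\quad
\operatorname{cost}(b_{r,t})=2^{1-t}\omega_r,\quad
\operatorname{cost}(e_{r,0})=\omega_r,\quad
\operatorname{cost}(e_{r,1})=0 .
$$

**Lemma 2.1.** *The two fillings of a gate in stage $r$ have equal cost. Any other multiset that fits into the gate and has the same number of jobs from every class costs at least $2^{-L}\omega_r$ more.*

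*Proof.* All costs involved are multiples of $2^{-L}\omega_r$. So it suffices to show that the two fillings are exactly the multisets of minimum cost.

For $P_t$ and $Q_t$ consider $\{a_{t+i},a_{t+i'},b_{t+j}\}$. In units of $2^{-t}\omega_r$, its cost is $2^{-i}+2^{-i'}+2^{1-j}$. Subject to $i+i'\le2,1,0,-1$, the minimum of $2^{-i}+2^{-i'}$ is $1,\frac32,2,3$, respectively. It is attained only by $\{1,1\},\{0,1\},\{0,0\},\{-1,0\}$, respectively.

For $P_t$ we need $2(i+i')+3j\le4$. The choices $j=0$ and $j=1$ have minimum cost 3, attained only by the fillings. The choices $j\le-1$ and $j\ge2$ cost more than 3.

For $Q_t$ we need $2(i+i')+3j\le8$. The choices $j=1$ and $j=2$ have minimum cost 2, attained only by the fillings. The choices $j\le0$ and $j\ge3$ cost more than 2.

For a link, $\{b_j,e_{r',i}\}$ fits only if $j\le t$ or $(j,i)=(t+1,0)$. The pairs $(t,1)$ and $(t+1,0)$ cost $2\omega_{r'}$, and the others cost more. ∎

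**A dual solution.** Put $U=10/\delta$. If the $k$-th class in (1) belongs to stage $r$, give its jobs the *bonus* $V_k=\omega_rU^{8S+5-k}$. Put $V_0=UV_1$. Then $V_{k+1}\le V_k/U$, and a configuration has at most $2/\delta$ jobs. Hence

$$
\text{in any configuration, the classes after the $k$-th contribute a bonus of at most }V_k/5.\tag{2}
$$

We assign *values* as follows.

- A job in $\mathcal A_r$, $\mathcal B_r$ or $\mathcal E_r$ has value bonus minus cost. Let $\operatorname{val}(\Gamma)$ be the common value of the two fillings of $\Gamma$.
- A filler $f_\Gamma\in\mathcal F_r$ has value $V(\mathcal F_r)-\operatorname{val}(\Gamma)$, where $V(\mathcal F_r)$ is the bonus of its class.
- The blocker $z_r$ has value $V_0-V(\mathcal F_r)$.

These values are positive, and no job in a class is worth more than its bonus. All other sizes in $G$ have value 0.

**Lemma 2.2.** *Every configuration has value at most $V_0$. Equality holds exactly for the gate configurations.*

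*Proof.* Gate configurations have value $V_0$ by definition. A configuration without a blocker has value at most $V_0/5$ by (2).

Next to a blocker $z_r$ there is space $30w_r$. This admits no other blocker, no job from a class before $\mathcal F_r$, and at most one job from $\mathcal F_r$. Without a job from $\mathcal F_r$, the value is less than $V_0$ by (2). It remains to consider a multiset $Y$ that fits into a gate $\Gamma$ of stage $r$. We compare it with a filling $X$ of $\Gamma$.

Call the classes of stages at most $r+3$ *near*. Their jobs are larger than $10^{-7}w_r$, whereas the terms of $\rho_\Gamma$ that involve $h_r$ or $h_{r'}$ sum to less than $10^{-7}w_r$. This has the following consequences.

- If $\Gamma$ is $P_t$ or $Q_t$, then $Y$ has no job from a class before $\mathcal A_r$ and at most two from $\mathcal A_r$. If it has two, it has at most one from $\mathcal B_r$. If it has this one as well, no further near job fits.
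- If $\Gamma$ is a link, then $Y$ has no job from a class before $\mathcal B_r$ and at most one from $\mathcal B_r$. If it has one, the remaining space is less than $w_{r'}+10^{-7}w_r<2w_{r'}$. This admits no job from a class before $\mathcal E_{r'}$ and at most one from $\mathcal E_{r'}$. After that job, no further near job fits.

Suppose that $X$ and $Y$ have different numbers of jobs in some near class, and that the first such class is the $k$-th. By the above, $Y$ has fewer jobs there. By (2),

$$\operatorname{val}(Y)\le\operatorname{bonus}(X)-\tfrac45V_k .$$

The cost of $X$ is at most $3\omega_r$ for $P_t$ and $Q_t$, and it is $2\omega_{r'}$ for a link. In both cases it is at most $3V_k/U$. Thus $\operatorname{val}(Y)<\operatorname{val}(X)$.

Now suppose that the numbers agree in all near classes. If the near jobs of $Y$ form a filling, then no other job fits. Otherwise, by Lemma 2.1, their value is at most $\operatorname{val}(X)-2^{-L}\omega_r$. The jobs of stages at least $r+4$ contribute at most $U^{8S+5}2^{-2L}\omega_r$. This is less than $2^{-L}\omega_r$, because $U^{8S+5}=2^{O(\log^2\delta^{-1})}$. Again $\operatorname{val}(Y)<\operatorname{val}(X)$. ∎

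We can now describe all LP solutions of a suitable instance.

**Theorem 2.3.** *For sufficiently small $\delta$, every $\delta$-rounding admits an instance, using only bins of capacity $1+\delta$, with the following properties. The ILP has exactly one solution. The LP-relaxation has exactly two vertices, and both have $\ell_\infty$-distance*

$$2^{LS-1}=2^{\Omega(\delta^{-1}\log\delta^{-1})}$$

*from the ILP solution. In particular, this is a lower bound for the max-gap of $A_\delta$ and of $\tilde A_\delta$.*

*Proof.* Let $H=2^{LS-1}$. The instance consists of the bins and jobs of $H$ copies of every gate configuration.

If there are $m$ bins, the jobs have total value $mV_0$. By Lemma 2.2, every LP solution $x$ uses all $m$ bins, uses only gate configurations, and covers each size exactly. Let $C_\Gamma^+$ and $C_\Gamma^-$ be the configurations of $\Gamma$. Only they contain $f_\Gamma$, so $x(C_\Gamma^\pm)=H\pm\lambda_\Gamma$ for some $\lambda_\Gamma$. Viewing configurations as multiplicity vectors, the remaining conditions are

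$$
\sum_\Gamma\lambda_\Gamma(C_\Gamma^+-C_\Gamma^-)=0,\qquad|\lambda_\Gamma|\le H.\tag{3}
$$

Write $[p]$ for the unit vector of size $p$. The vectors

$$
\alpha_{r,t}=[a_{r,t+1}]-[a_{r,t}],\qquad
\beta_{r,t}=[b_{r,t+1}]-[b_{r,t}],\qquad
\eta_r=[e_{r,1}]-[e_{r,0}]
$$

are linearly independent. Their values are $2^{-t-1}\omega_r$, $2^{-t}\omega_r$ and $\omega_r$. Up to sign, $C_\Gamma^+-C_\Gamma^-$ equals $2\alpha_{r,t}-\beta_{r,t}$ for $P_t$, equals $\beta_{r,t+1}-\alpha_{r,t}$ for $Q_t$, and equals $\beta_{r,t}-\eta_{r'}$ for a link.

Regard these vectors as nodes and the gates as edges. Stage $r$ is then the path

$$
\eta_{\max(r,2)},\ \beta_{r,0},\ \alpha_{r,0},\ \beta_{r,1},\ \dots,\ \alpha_{r,L-1},\ \beta_{r,L},\ \eta_{\min(r+2,2S+1)}.
$$

The odd stages form one path from $\eta_2$ to $\eta_{2S+1}$, and the even stages form another. So the graph is a single cycle.

Orient the cycle. For an edge $\Gamma$ from $\sigma$ to $\sigma'$, we can name the two configurations so that

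$$
C_\Gamma^+-C_\Gamma^-=\kappa_\Gamma\Bigl(\frac{\sigma'}{\operatorname{val}(\sigma')}-\frac{\sigma}{\operatorname{val}(\sigma)}\Bigr),
$$

where $\kappa_\Gamma$ is the value of the $\beta$-node of $\Gamma$. The largest $\kappa_\Gamma$ is 1 and the smallest is $2^{-LS}$.

Hence (3) holds if and only if $\lambda_\Gamma=\theta/\kappa_\Gamma$ for a common $\theta\in[-\frac12,\frac12]$. A gate with $\kappa_\Gamma=1$ shows that only $\theta=0$ gives an integral solution. The two vertices, $\theta=\pm\frac12$, have distance $H$ from it. ∎

All these solutions use exactly $m$ bins. The theorem therefore also holds if the number of bins is minimized instead of bounded.

## 3 The Max-Gap on Uniform Processors

In this section $N=1/\delta$ is a sufficiently large integer and $g\le N^{O(1)}$.

### 3.1 Floating-point rounding

We use the feasibility case of the theorem of Cook et al.

**Theorem 3.1** ([3]). *Let $M$ be an integer matrix with $\nu$ columns whose subdeterminants have absolute value at most $\Delta$. If $Mx\le b$ has an integer solution, then every real solution is within $\ell_\infty$-distance $\nu\Delta$ of an integer solution.*

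**Merging jobs.** Put $u_e=2^e/N$. The floating-point numbers of *level* $e$ are the numbers $ku_e$ with $N\le k<2N$. A *label* is a number $ku_e$ with $1\le k\le8N$ and $\lfloor\log_2\delta\rfloor\le e\le\lfloor\log_2g\rfloor$. There are $R=O(N\log N)$ labels, and they include all sizes and capacities.

A *rule* replaces zero, one or two labels by one label that is at least their sum and strictly larger than each of them. Let $B$ be the matrix with one row per label and one column per rule, equal to output minus inputs. It has $O(R^3)$ columns, each of $\ell_1$-norm at most 3. We regard configurations and the right-hand sides $n$ and $m$ as vectors indexed by labels.

The next lemma is a lossless version of the merge trees of [7]. The parity argument is from [1].

**Lemma 3.2.**

(a) *For every configuration $C$ there is an integer vector $\zeta_C\ge0$ with $C+B\zeta_C=[c(C)]$.*

(b) *If $n',m',z'$ are nonnegative integer vectors with $n'+Bz'\le m'$, then the jobs $n'$ can be packed into the bins $m'$.*

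*Proof.* (a) We apply rules to $C$ until only the label $c=c(C)$ is left. Let $c$ have level $e^*$. We go through the levels in increasing order and maintain the following at level $e$:

- the labels sum to at most $c$;
- all labels, except for at most one *carry*, are floating-point numbers of level at least $e$;
- the carry is a multiple of $u_e$ and is at most $4Nu_e$.

Let $e<e^*$. Among any three numbers $ku_e$ of level $e$, two have values of $k$ with the same parity. Their sum is a floating-point number of level $e+1$. Merge such pairs until at most two numbers of level $e$ remain besides the carry.

Merge these with the carry. The sum is at most $8Nu_e=4Nu_{e+1}$. Round it up to a multiple of $u_{e+1}$ to obtain the new carry. The total remains at most $c$, because $c$ and all other labels are multiples of $u_{e+1}$.

At level $e^*$, all labels are multiples of $u_{e^*}$ and sum to at most $c$. Merge them and, if necessary, raise the result to $c$. For the empty configuration, use the rule with no input and output $c$.

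(b) Give each rule application one slot for each of its inputs. A *bundle* with label $\ell$ is either a job of size $\ell$ or the contents of the slots of a rule application with output $\ell$.

Process the labels in increasing order. Row $\ell$ of the inequality says that every bundle with label $\ell$ can be given its own slot with label $\ell$ or its own bin of capacity $\ell$. By induction, a bundle with label $\ell$ has total size at most $\ell$. Labels increase strictly along rules, so every job ends in a bin. ∎

**Theorem 3.3.** *Let $1/\delta$ be an integer and $g\le\mathrm{poly}(1/\delta)$. Floating-point rounding has max-gap $2^{\Theta(\delta^{-1}\log\delta^{-1})}$, on both identical and uniform processors.*

*Proof.* The lower bound is Theorem 2.3. For the upper bound, let $x$ be an LP solution of an instance with a feasible ILP, and put $A=(a(p,C))$.

Consider the polytope of vectors between $\lfloor x\rfloor$ and $\lceil x\rceil$ that have the same left-hand sides as $x$. Replace $x$ by one of its vertices. This changes each coordinate by at most 1 and leaves at most $2R$ fractional coordinates.

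By Lemma 3.2(a), the vectors $s=Ax-n$ and $z=\sum_Cx_C\zeta_C$ solve the system

$$n+s+Bz\le m,\qquad s\in\mathbb R^G_{\ge0},\quad z\ge0 .$$

In the same way, an ILP solution gives an integer solution of this system. By Hadamard's inequality, its subdeterminants are at most $3^R$. Theorem 3.1 gives an integer solution $(\bar s,\bar z)$ within distance $D$ of $(s,z)$, for an integer $D=2^{O(R)}$.

Say that $C$ *uses* the sizes it contains and the rules in the support of $\zeta_C$. Start with $\lfloor x_C\rfloor$ bins of each configuration $C$. For each size and each rule in turn, delete $D$ bins that use it, or all such bins if fewer remain. Let $y'$ count the remaining bins. Then $y'\le x$ and $\|x-y'\|_1\le D\,\mathrm{poly}(N)$. Define

$$
\begin{aligned}
n'&=n+\bar s-Ay'=(\bar s-s)+A(x-y'),\\
z'&=\bar z-\sum_Cy'_C\zeta_C=(\bar z-z)+\sum_C(x_C-y'_C)\zeta_C,\\
m'&=m-\sum_Cy'_C[c(C)]\ \ge0 .
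\end{aligned}
$$

The vectors $n'$ and $z'$ are nonnegative. If $y'$ does not use a given size or rule, this follows from the first expression for that coordinate. Otherwise $D$ bins using it were deleted, and it follows from the second expression.

Moreover, $n'+Bz'\le m'$. By Lemma 3.2(b), the jobs $n'$ fit into the bins $m'$. Let $y''$ count the nonempty bins of such a packing. A configuration has at most $gN$ jobs, so $\|y''\|_1\le\|n'\|_1\le D\,\mathrm{poly}(N)$. Thus $y'+y''$ solves the ILP and has distance $2^{O(R)}$ from $x$. ∎

### 3.2 Geometric rounding

Let $q=1+1/N$ and $g\ge N^8$. The sizes are $p_j=q^j/N$ and the capacities are $q^\ell$. Put

$$L=\lfloor N\ln N\rfloor,\qquad s=\lfloor L/3\rfloor,\qquad H=N^{s-1}.$$

Then $q^L\le N$ and $q^s\le N^{1/3}$, and $q^s\to\infty$ as $N\to\infty$. Choose an integer $D$ with $N^4\le q^D\le2N^4$, and put $\gamma=q^DN^{-L-1}\le2N^{3-L}$.

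We call the sizes $p_0,\dots,p_L\in[1/N,1]$ *fine* and the sizes $p_D,\dots,p_{D+L}\in[N^3,2N^4]$ *coarse*.

**Lemma 3.4.** *Every gap of size at least $N^2$ can be filled with fine jobs, leaving free space at most $\gamma$. The same holds for coarse jobs and gaps of size at least $2N^6$.*

*Proof.* In units of $N^{-L-1}$, the size $p_j$ is $N^{L-j}(N+1)^j$. Round the gap down to an integer number of units. For $j=L,\dots,1$, subtract fewer than $N$ copies of $p_j$ so that the remainder becomes divisible by $N^{L-j+1}$. This is possible because $N+1\equiv1\pmod N$.

In the original units, the total subtracted is at most

$$(N-1)\sum_{j=0}^Lp_j=(N-1)(q^{L+1}-1)\le N^2-N .$$

The remainder is therefore a nonnegative multiple of $p_0$, and we fill it with copies of $p_0$. Scaling by $q^D$ gives the statement for coarse jobs. ∎

**Prescribing the free space.** We need bins whose free space is prescribed much more accurately than the spacing of the capacities allows. For this we use two classical estimates. Write $\mathbf e(t)=\exp(2\pi\sqrt{-1}\,t)$, and let $\Sigma=\sum_{j=0}^J\mathbf e(f(j))$ for a smooth real function $f$ on $[0,J]$.

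- (Kusmin–Landau [6, Theorem 2.1]) If $f'$ is monotone and $0<\mu\le|f'|\le\frac12$, then $\Sigma=O(1/\mu)$.
- (van der Corput [9, Theorems 5.9, 5.11, 5.13]) If $h\ge2$ and $0<\mu\le|f^{(h)}|\le2\mu$, then
$$\Sigma=O\bigl(J\mu^{1/(2^h-2)}+J^{1-2^{2-h}}\mu^{-1/(2^h-2)}\bigr).$$

**Lemma 3.5.** *There is an absolute constant $k$ such that the following holds for all sufficiently large $N$. For all $Y\ge1$ and $\tau\in[0,Y]$, there are a power $X<4^{k+1}Y$ of $q$ and numbers $b_i\in[4^iY,\,2\cdot4^iY]$ of the form $p_j$, for $i=1,\dots,k$, with*

$$|X-b_1-\dots-b_k-\tau|\le N^{-10}Y .$$

*Proof.* Let $k=2^{29}$ and $W=4+\dots+4^k$. Choose a power $X$ of $q$ in $[1.5WY,1.6WY]$. Then $T=(X-\tau)/Y$ lies in $[1.25W,1.6W]$.

Let $Z_1,\dots,Z_k$ be independent, with $Z_i$ uniform on the numbers $p_j/Y$ in $[4^i,2\cdot4^i]$. Put $Z=\sum_iZ_i$ and $\eta=N^{-10}$. We show that $|Z-T|\le\eta$ has positive probability.

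The function $\varphi_i(\xi)=\mathbb E\,\mathbf e(\xi Z_i)$ is an average of $\Theta(N)$ terms $\mathbf e(f(j))$ with $f(x)=\xi t_0q^x$, where $t_0$ is the smallest value of $Z_i$. Here $\mu\le|f^{(h)}|\le2\mu$ holds with $\mu=|\xi|4^i(\ln q)^h=\Theta(|\xi|N^{-h})$.

For $1\le|\xi|\le N^{3/4}$, the first estimate gives $\varphi_i(\xi)=O(1/|\xi|)$. For $|\xi|=N^\alpha$ with $\frac34\le\alpha\le21$, choose the integer $h$ with $\frac12\le h-\alpha<\frac32$. Then $2\le h\le22$, and the second estimate gives

$$\varphi_i(\xi)=O\bigl(N^{-2^{-h-1}}+N^{-4/2^h+3/2^h}\bigr)=O\bigl(N^{-2^{-23}}\bigr).$$

In both ranges $\varphi_i(\xi)=O(|\xi|^{-2^{-28}})$. Therefore

$$\prod_i\varphi_i(\xi)=O\bigl((1+|\xi|)^{-2}\bigr)\qquad\text{for }|\xi|\le N^{21}.\tag{4}$$

Let $\psi(t)=\eta^{-1}\max(0,1-|t|/\eta)$. By Fourier inversion,

$$
\mathbb E\,\psi(Z-T)=\int_{\mathbb R}\Bigl(\frac{\sin\pi\eta\xi}{\pi\eta\xi}\Bigr)^2\mathbf e(-\xi T)\prod_i\varphi_i(\xi)\,d\xi .
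$$

The range $|\xi|>N^{21}$ contributes $O(\eta^{-2}N^{-21})=O(1/N)$. For fixed $\xi$ and $N\to\infty$, the value $\varphi_i(\xi)$ converges, uniformly in $Y$, to the corresponding value for the log-uniform distribution on $[4^i,2\cdot4^i]$.

By (4) and dominated convergence, $\mathbb E\,\psi(Z-T)=\Phi(T)+o(1)$ uniformly in $Y$ and $T$. Here $\Phi$ is the density of the convolution of these $k$ distributions. It is continuous and positive on $(W,2W)$, and hence bounded away from zero on $[1.25W,1.6W]$. So the expectation is positive for large $N$. ∎

**The instance.** Let $v$ be the smallest size that is at least $3N^7$. Put $u=qv$ and $d=u-v\in[3N^6,4N^6]$.

Apply Lemma 3.5 with $Y=2u$ and $\tau=u+1.5N^{-2}$, and again with $Y'=4^{k+1}Y$ and $\tau'=u+2.5N^2$. The errors are $O(N^{-3})$. We obtain capacities $X,X'$ and *blockers* $b_i,b_i'$ with

$$
X-\sum_ib_i=u+r,\qquad X'-\sum_ib_i'=u+\rho,\qquad
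r\in[N^{-2},2N^{-2}],\quad\rho\in[2N^2,3N^2].
$$

We use two scaled copies of these numbers, with factors $\sigma_1=1$ and $\sigma_2=q^s$. All resulting numbers are valid sizes or capacities, since they are $O(N^{22/3})$ and thus at most $g$. For $t=1,2$, the instance contains:

- $2H$ *main bins* of each of the capacities $\sigma_tX$ and $\sigma_tX'$;
- $2H$ jobs of each of the sizes $\sigma_tb_i$ and $\sigma_tb_i'$ for $i=1,\dots,k$, and of the sizes $\sigma_tu$ and $\sigma_tv$.

A main bin that holds its $k$ blockers and one of the jobs $\sigma_tu,\sigma_tv$ has the following gap.

| Capacity | With $\sigma_tu$ | With $\sigma_tv$ |
|---|---|---|
| $\sigma_tX$ | $\sigma_tr$ (useless) | $\sigma_t(d+r)$ (wide) |
| $\sigma_tX'$ | $\sigma_t\rho$ (narrow) | $\sigma_t(d+\rho)$ (wide) |

A useless gap is smaller than $1/N$, so no job fits into it. A narrow gap is smaller than $N^3$, so no coarse job fits into it.

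The remaining jobs are defined by a *reference packing*, in which each entry of the table occurs $H$ times for each $t$. Using Lemma 3.4, fill its $2H$ narrow gaps with fine jobs and its $4H$ wide gaps with coarse jobs. In each gap leave free space between $\gamma$ and $2\gamma$.

Finally, for each $j\in\{1,\dots,L\}\cup\{D+1,\dots,D+L\}$, add $2E$ *exchange bins* of capacity

$$q^j=Np_j=(N+1)p_{j-1}.$$

Fill $E$ of them with $N$ jobs of size $p_j$ each, and the other $E$ with $N+1$ jobs of size $p_{j-1}$ each. The integer $E$ is chosen in Lemma 3.7. The instance consists of all bins and jobs of the reference packing, so its ILP is feasible.

**Lemma 3.6.** *In every packing of this instance, each main bin holds its $k$ blockers and exactly one of the jobs $\sigma_tu,\sigma_tv$. The number $\lambda_t$ of bins of capacity $\sigma_tX$ that hold $\sigma_tu$ equals $H$, for $t=1,2$.*

*Proof.* The blockers and the jobs $\sigma_tu,\sigma_tv$ are too large for the exchange bins, whose capacities are at most $2N^5$. We consider these jobs in decreasing order of size.

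If a bin of capacity $X$ holds $b_k,\dots,b_i$, its free space is at most $Y+\sum_{l=1}^{i-1}2\cdot4^lY<b_i$. The analogous statement holds for the other three main capacities. In addition,

$$b_1'>X,\qquad b_1>u+\rho,\qquad 2v>u+\rho,\qquad\sigma_2v>X',\qquad v>\sigma_2(d+\rho).$$

It follows successively that each of the sizes $\sigma_2b_k',\dots,\sigma_2b_1'$ fits only into the $2H$ bins of capacity $\sigma_2X'$, and at most once into each. So each of these bins holds one job of each of these sizes. The same then holds for $\sigma_2b_k,\dots,\sigma_2b_1$ and the bins of capacity $\sigma_2X$.

Next, the $4H$ jobs of sizes $\sigma_2u$ and $\sigma_2v$ must go into these $4H$ bins, one into each. The remaining gaps are smaller than $v$, so the argument repeats for $t=1$. This proves the first claim.

Put $\Lambda=\lambda_1+q^s\lambda_2$ and $\Lambda^*=H(1+q^s)$. Exactly $2H-\lambda_t$ bins of capacity $\sigma_tX'$ hold $\sigma_tu$. The narrow and wide gaps therefore have total sizes

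$$
V_{\rm narrow}=\rho(2\Lambda^*-\Lambda),\qquad
V_{\rm wide}=2\Lambda^*(d+r)+(\rho-r)\Lambda.\tag{5}
$$

Coarse jobs fit only into wide gaps and into the exchange bins with $j>D$. In the reference packing, where $\Lambda=\Lambda^*$, they fill all but at most $8H\gamma$ of this space. Hence

$$(\rho-r)(\Lambda^*-\Lambda)\le8H\gamma .$$

In the reference packing, the fine and coarse jobs together fill all but at most $12H\gamma$ of the narrow gaps, wide gaps and exchange bins. Adding the two equations in (5) therefore gives

$$r(\Lambda-\Lambda^*)\le12H\gamma .$$

Together these yield $|\Lambda-\Lambda^*|\le24N^{s+4-L}<N^{-s}$. Thus the integer

$$N^s(\Lambda-\Lambda^*)=N^s(\lambda_1-H)+(N+1)^s(\lambda_2-H)$$

is zero. So $N^s$ divides $\lambda_2-H$. Since $|\lambda_2-H|\le H<N^s$, we get $\lambda_2=H$, and then $\lambda_1=H$. ∎

Let $\mathcal S$ be the set of configurations of capacity $X$ that contain $b_1,\dots,b_k$ and $u$. Such a configuration has no room for $v$. By Lemma 3.6, every ILP solution $y$ therefore satisfies $\sum_{C\in\mathcal S}y_C=H$.

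**Lemma 3.7.** *If $E$ is large enough, there is an LP solution $x$ with $\sum_{C\in\mathcal S}x_C=2H$.*

*Proof.* Place the blockers as before. Distribute the jobs $\sigma_tu,\sigma_tv$ fractionally, with $\lambda_1=2H$ and $\lambda_2=H-Hq^{-s}$. Then $\Lambda=\Lambda^*$, so the totals in (5) are the same as in the reference packing.

Counted fractionally, there are at most $2H$ narrow gaps and exactly $4H$ wide gaps. By Lemma 3.4, fill them with fine and coarse jobs, respectively, leaving at most $\gamma$ in each. The fine and coarse volumes in the main bins are now at least those of the reference packing. By emptying a suitable fraction of the gaps, we make both volumes equal to their reference values.

Consider the multiplicity vector of the fine jobs in the main bins. It differs from the reference vector by a vector of volume zero. The $L$ vectors $N[p_j]-(N+1)[p_{j-1}]$, for $1\le j\le L$, form a basis of the space of such vectors. We can therefore correct the difference by switching fractional numbers of exchange bins between their two fillings. The same applies to the coarse jobs.

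The required numbers of switches do not depend on $E$. Choose $E$ larger than all their absolute values. ∎

This gives the separation between the two roundings.

**Theorem 3.8.** *Let $1/\delta$ be an integer and $\delta^{-8}\le g\le\mathrm{poly}(1/\delta)$. Geometric rounding on uniform processors satisfies*

$$\text{max-gap}(\tilde A_\delta)=2^{\Theta(\delta^{-1}\log^2\delta^{-1})}.$$

*The lower bound holds even if only vertices of the LP-relaxation are considered.*

*Proof.* The upper bound is due to Jansen and Robenek [8].

For the lower bound, let $x$ be a vertex of the LP-relaxation that maximizes $\sum_{C\in\mathcal S}x_C$. By Lemmas 3.6 and 3.7, every ILP solution $y$ satisfies $\sum_{C\in\mathcal S}(x_C-y_C)\ge H$. The LP has $O(N\log N)$ rows, so $x$ has $O(N\log N)$ nonzero coordinates. Only these can contribute positive terms to the sum. Hence

$$\|x-y\|_\infty\ge\frac{N^{s-1}}{O(N\log N)}=2^{\Omega(N\log^2N)}.\qquad∎$$

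## References

[1] S. Berndt, M. A. Deppert, K. Jansen, L. Rohwedder. Load balancing: The long road from theory to practice. ALENEX 2022. arXiv:2107.13638.

[2] S. Berndt, K. Jansen, A. Lassota. Tightness of sensitivity and proximity bounds for integer linear programs. SOFSEM 2021. arXiv:2010.09255.

[3] W. Cook, A. M. H. Gerards, A. Schrijver, É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming* 34 (1986), 251–264.

[4] M. A. Deppert, D. Fischer, C. Mathwieser, J. Verschae. An exponential lower bound on the migration factor for online makespan scheduling. arXiv:2612.11324, 2026.

[5] F. Eisenbrand, R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Transactions on Algorithms* 16 (2020), 5:1–5:14.

[6] S. W. Graham, G. Kolesnik. *Van der Corput's Method of Exponential Sums.* Cambridge University Press, 1991.

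[7] K. Jansen. An EPTAS for makespan minimization on uniform machines. arXiv:2612.07761, 2026.

[8] K. Jansen, C. Robenek. Scheduling jobs on identical and uniform processors revisited. WAOA 2011, LNCS 7164, 109–122.

[9] E. C. Titchmarsh. *The Theory of the Riemann Zeta-Function.* Second edition, revised by D. R. Heath-Brown. Oxford University Press, 1986.
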